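\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\epsilon}
\def\B{\mathbb{B}}
\def\del{\nabla}
\def\reals{\mathbb{R}}
\def\E{\operatorname{\bf E}}
\def\Proj{\operatorname{\bf P}}
\def\tr{\operatorname{tr}}

\begin{document}

\title{One-point gradient descent in the bandit setting:\\
how the estimate and the feasible set determine the regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flaxman, Kalai and McMahan proved that gradient descent has regret
$O(n^{3/4})$ on Lipschitz convex costs when each gradient is estimated from
one point on a small sphere. We study their algorithm with an arbitrary
bounded one-point estimate and the best choice of parameters.

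No estimate improves on $n^{3/4}$. For costs of either sign, the regret is
$\Theta(n^{3/4})$ if the mean estimate is the gradient of a convolution whose
kernel has nonnegative integrals along rays. Otherwise it is $\Theta(n)$.
Spall's simultaneous perturbation estimate is of the second kind.

Shifting the costs away from zero changes the answer. Every estimate then
achieves $\tilde O(n^{5/6})$ against an oblivious adversary, and the exact
exponent can depend on the curvature of the feasible set. Spall's estimate
has regret $\tilde\Theta(n^{4/5})$ on the Euclidean ball, and
$\tilde\Theta(n^{(5p-2)/(6p-2)})$ on almost every rotation of an $\ell_p$
ball, $2\le p<\infty$. The same holds for every symmetric estimate whose mean
is not a gradient field. Thus a single classical algorithm exhibits every
exponent in $[4/5,5/6)$.
\end{abstract}

\section{Introduction}

Here are three ways to guess the gradient of $f:\reals^d\to\reals$ at $y$
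from one function value. Each draws random vectors $u,w$ and returns
$f(y+\delta u)w/\delta$.
\begin{enumerate}
\item Spherical: $u$ is a uniformly random unit vector and $w=du$. This is
the choice of Flaxman, Kalai and McMahan \cite{FKM}.
\item Simultaneous perturbation: the coordinates $u^{(j)}$ are independent,
symmetric and bounded away from zero, and $w^{(j)}=1/u^{(j)}$. This is
Spall's estimate \cite{S}; see also Granichin \cite{G}.
\item Higher order: $u$ has random length, and $w$ is weighted so that the
estimate is unbiased for polynomials of degree three or more, following
Polyak and Tsybakov \cite{PT}.
\end{enumerate}
All three are nearly unbiased for smooth functions, and \cite{FKM} describes
the first two as similar. But the regret analysis in \cite{FKM} allows
nonsmooth costs, and it uses an identity that Stokes' theorem provides for
the sphere. We ask whether another estimate could improve the bound, and what
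the regret is when there is no such identity.

For an example, take the advertiser of \cite{FKM}, who divides a weekly
budget among $d$ channels. An obvious experiment is to move each channel's
spending up or down by a fixed amount, according to a coin flip. This is
Spall's estimate. We show that it can have linear regret, however the step
size is chosen. If a large fixed overhead is added to every week's cost, the
regret becomes sublinear. Its exponent then depends on the shape of the set of
permitted budgets.

\subsection{One-point estimates and their kernels}

An {\em estimate} is a bounded random pair $(u,w)\in\reals^d\times\reals^d$,
scaled so that $\operatorname{ess\,sup}|u|=1$, with
$$\E[w]=0,\qquad \E[wu^T]=I.$$
These conditions say that the mean
$$G_\delta f(y)=\E[f(y+\delta u)w]/\delta$$
equals $\del f(y)$ for affine $f$. The estimate is {\em balanced} if this
also holds for quadratic $f$. Symmetric estimates, for which $(-u,-w)$ has
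the law of $(u,w)$, are balanced. Write $G=G_1$ and $\sigma^2=\E|w|^2$. Since
$\E[w\cdot u]=d$ we have $\sigma\ge d$, with equality for the sphere.

A {\em kernel} for the estimate is an integrable function $\rho$, zero
outside the unit ball, such that
\begin{equation}\label{kernel}
\E[f(u)w]=\int\del f(x)\rho(x)\,dx\qquad\text{for all smooth }f.
\end{equation}
Necessarily $\int\rho=1$. The kernel is {\em ray-positive} if, for every unit
vector $\theta$,
$$\int_0^\infty\rho(x+s\theta)\,ds\ge0\qquad\text{for almost every }x.$$
A ray-positive kernel may take negative values. For instance, it can be
proportional to $-1$ on $|x|\le1/4$ and to $+1$ on the rest of the unit ball.

Lemma 1 of \cite{FKM} says that the kernel of the spherical estimate is the
uniform density on the ball. Spall's estimate has no kernel when $d\ge2$.
Indeed, (\ref{kernel}) implies
$\E[(u^{(1)})^3w^{(1)}]=3\E[(u^{(1)})^2u^{(2)}w^{(2)}]$, while for his
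estimate both expectations equal $\E(u^{(1)})^2>0$. An estimate that is
unbiased for cubics has no ray-positive kernel. Its kernel would satisfy
$\int(x^{(1)})^2\rho=0$, but this integral equals
$\int_0^\infty2s\bigl(\int_{|x^{(1)}|>s}\rho\bigr)ds$, and the inner integral
would be nonnegative and tend to $1$ as $s\to0$.

\subsection{Guarantees and outline of the proofs}

Let $\B$ be the unit ball, and let $S$ be compact and convex with
$r\B\subseteq S\subseteq\B$. A {\em cost} is a convex $1$-Lipschitz function
$S\to[-3,3]$. It is {\em positive} if its values lie in $[1,3]$. The player
can always make a cost $c$ positive by using $2+c/3$ in its place.

Figure \ref{alg} shows the algorithm of \cite{FKM} with a general estimate.
A {\em tuning} is a choice of $\alpha\in(0,1)$ and $\delta,\nu>0$, possibly
depending on $n$, such that $(1-\alpha)S+\delta u\subseteq S$ almost surely.
For this, $\delta\le\alpha r$ is sufficient, and comparing support functions
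shows that $\delta\le\alpha$ is necessary. Define
$$R_n=\inf_{\rm tunings}\ \sup_{c_1,\dots,c_n}
\Bigl(\E\sum_{t=1}^nc_t(x_t)-\min_{x\in S}\sum_{t=1}^nc_t(x)\Bigr),$$
where the costs are fixed in advance. Define $R_n^+$ in the same way for
positive costs.

\begin{figure}[h]
\hrule\medskip
$\mathrm{BGD}(\alpha,\delta,\nu)$ with estimate $(u,w)$
\begin{itemize}\itemsep1pt
\item $K:=(1-\alpha)S$ and $y_1:=0$
\item In round $t$:
\begin{itemize}\itemsep1pt
\item draw an independent copy $(u_t,w_t)$ of $(u,w)$
\item play $x_t:=y_t+\delta u_t$
\item $y_{t+1}:=\Proj_K(y_t-\nu c_t(x_t)w_t)$, where $\Proj_K$ is Euclidean
projection onto $K$
\end{itemize}
\end{itemize}
\hrule
\caption{Bandit gradient descent with a general estimate}\label{alg}
\end{figure}

The table gives our results. The dimension, estimate and set are fixed as
$n$ grows, and a tilde hides at most a factor $\log^2n$. The $\ell_p$ ball
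is rotated generically, and $2\le p<\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
& ray-positive kernel & balanced, no kernel\\
& (e.g.\ spherical) & (e.g.\ Spall's)\\\hline
costs of either sign, any $S$ & $\Theta(n^{3/4})$ & $\Theta(n)$\\
positive costs, Euclidean ball & $\Theta(n^{3/4})$ & $\tilde\Theta(n^{4/5})$\\
positive costs, $\ell_p$ ball & $\Theta(n^{3/4})$ &
$\tilde\Theta(n^{(5p-2)/(6p-2)})$\\
positive costs, any $S$ & $\Theta(n^{3/4})$ & $\tilde O(n^{5/6})$
\end{tabular}
\end{center}
Two entries hold more widely. The bound $\Theta(n)$ applies to every estimate
without a ray-positive kernel, and an adaptive adversary can force it even
with positive costs. The bound $\tilde O(n^{5/6})$ applies to every estimate.

The proofs have three parts. First, without a ray-positive kernel there is a
convex function whose mean estimate has a stable zero far from optimal. We
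give the function the value $0$ there. This makes the steps very small, and
the iterates are trapped.

Second, positive costs keep the iterates diffusing over distances of order
$\tau=\nu/\delta$. When $\tau\gg\delta$, an oblivious adversary cannot aim a
kink at the iterate. For a balanced estimate, the biases on the two sides of
a kink also nearly cancel.

Third, this cancellation fails at the boundary, where only one side is
visited. What remains is a force of order $\delta/\tau$ along the boundary.
Where the boundary is shaped like $|x|^p$, this force costs
$(\delta/\tau)^{p/(p-1)}$ per round. The exponents in the table come from
minimizing
$$\frac1{n\tau\delta^2}+\tau+\Bigl(\frac\delta\tau\Bigr)^{p/(p-1)}.$$

\subsection{Related work}

Our lower bounds concern the algorithms of Figure \ref{alg}. More elaborate
algorithms have regret $\sqrt n$ up to factors polynomial in $d$ and $\log n$
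\cite{BEL,BJLR}. Rajaraman and Han \cite{RH} show that no algorithm beats
$\sqrt d\,n^{3/4}$ when $d^2\lesssim n\lesssim d^{10/3}$; here we treat long
horizons in fixed dimension. He and Zhang \cite{HZ} improve the $n^{5/6}$
bound of \cite{FKM} for non-Lipschitz costs to $n^{3/4}$, and show that this
is tight for their parameters. The exponent $5/6$ in our table has a
different cause, since our costs are Lipschitz.

The closest earlier work is by Hu, Prashanth, Gy\"orgy and Szepesv\'ari
\cite{HPGS}. They prove lower bounds for smooth costs when the estimate is
replaced by a worst-case oracle with given bias and variance. As they point
out, such an oracle does not capture everything about a real estimate. Our
lower bounds use the actual function values, and they separate estimates
that have the same order of bias and variance on smooth costs.

For nonsmooth functions, He, Fu and Marcus \cite{HFM} study the asymptotic
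convergence of simultaneous perturbation, and Khan and Yuan \cite{KY} study
when coordinate directional derivatives yield a subgradient. Duchi et al.\
\cite{DJWW} handle kinks by adding a second, larger perturbation. In our
upper bound the motion of the iterates plays that role. Maryak and Chin
\cite{MC} observed, for global optimization, that the noise of Spall's method
can substitute for injected noise. Curvature of the feasible set is known to
reduce regret with full information \cite{HLGS}.

We use several standard tools: Zinkevich's potential \cite{Z}, Lindeberg's
replacement method, and perturbed test functions \cite{KuY}. Lemma
\ref{curl} is a form of the classical fact that a compactly supported vector
field with zero line integrals is a gradient \cite{Sh}.

\subsection{Notation}

The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on
the estimate, $S$ and $p$. They may change from line to line. Put
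$$\eta=\nu\delta,\qquad\tau=\nu/\delta,\qquad\text{so that}\qquad
\nu^2=\eta\tau,\qquad\eta=\tau\delta^2.$$
The step, the unprojected point and the length of the projection are
$$\Delta_t=-\nu c_t(x_t)w_t,\qquad y_t'=y_t+\Delta_t,\qquad
\pi_t=|y_{t+1}-y_t'|.$$
Thus $\pi_t\le|\Delta_t|\le C\nu$. Writing $\E_t$ for expectation given the
first $t-1$ rounds, we have $\E_t\Delta_t=-\eta G_\delta c_t(y_t)$. We extend
costs to convex $1$-Lipschitz functions on $\reals^d$. Every $1$-Lipschitz
$f$ has $|G_\delta f|\le\sigma$. The matrix $\Sigma=\E[ww^T]$ is positive
definite, because $\E[wu^T]=I$.

For $2\le p<\infty$ let $q=p/(p-1)$. We call $S$ {\em $p$-round} if for some
$\mu>0$,
\begin{equation}\label{round}
N\cdot(y-z)\ge\mu|y-z|^p
\end{equation}
whenever $z\in S$ and $N$ is an outer unit normal at a boundary point $y$.
Then $K$ satisfies (\ref{round}) too. Every convex set satisfies it with
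$\mu=0$. An $\ell_p$ ball is $p$-round, by the standard inequality
$|b|^p\ge|a|^p+p|a|^{p-2}a(b-a)+|b-a|^p/C$.

\section{What a single sample can approximate}

We first give a test for the existence of a kernel.

\begin{lemma}\label{curl}
An estimate has a kernel if and only if
$\E[e^{i\xi\cdot u}\,\theta\cdot w]=0$ whenever $\theta\perp\xi$.
\end{lemma}
\begin{proof}
Necessity follows from (\ref{kernel}) with $f(x)=e^{i\xi\cdot x}$.
Conversely, the condition says that the Fourier transform of the vector
measure $m(A)=\E[w1_{u\in A}]$ is parallel to $\xi$. So $m$ is curl-free.
Its mollification at radius $a<1$ is therefore $-\del\rho_a$ for a smooth
function $\rho_a$. This function is constant outside $(1+a)\B$ (for $d=1$,
use $\E w=0$), and we take the constant to be $0$. Since
$\|\del\rho_a\|_1\le\E|w|$, the Poincar\'e inequality and the
Rellich--Kondrachov theorem give an $L^1$ limit $\rho$ along a sequence
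$a\to0$. Then $m=-\del\rho$, which is (\ref{kernel}).
\end{proof}

A ray-positive kernel always produces an approximate subgradient.

\begin{lemma}\label{good}
Suppose the estimate has a ray-positive kernel. For convex $1$-Lipschitz $f$
and all $y,z$,
$$|G_\delta f(y)|\le1,\qquad f(y)-f(z)\le G_\delta f(y)\cdot(y-z)+2\delta.$$
\end{lemma}
\begin{proof}
By mollifying we may assume that $f$ is smooth. Fix a unit vector $\theta$,
let $a$ be the minimum of $\partial_\theta f$ on $y+\delta\B$, and put
$g(x)=(\partial_\theta f(y+\delta x)-a)_+$. By convexity $g$ is nondecreasing
in the direction $\theta$. So each superlevel set of $g$ meets each line
parallel to $\theta$ in a ray, the whole line, or nothing. Integrating over
levels and lines gives
$\theta\cdot G_\delta f(y)-a=\int g\rho\ge0$.

As $\theta$ was arbitrary, $G_\delta f(y)$ lies in the convex hull of the
vectors $\del f(x)$ with $|x-y|\le\delta$. Each of these satisfies both
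inequalities.
\end{proof}

Every other estimate has a stable zero at a point that is far from optimal.

\begin{lemma}\label{trap}
Suppose the estimate has no ray-positive kernel. There are a unit vector
$\theta$, a number $\kappa\in(0,1]$, and a convex $1$-Lipschitz function $h$
on $\reals^d$, smooth inside $2\B$, such that
$$h(0)=0,\qquad h(-s\theta)\le-\kappa s\quad(s\ge0),\qquad Gh(0)=0,$$
and all eigenvalues of the Jacobian of $Gh$ at $0$ have positive real part.
\end{lemma}
\begin{proof}
It is enough to find a smooth $f$, convex on $2\B$, that has the eigenvalue
property and satisfies
\begin{equation}\label{gap}
\min_{2\B}\partial_\theta f>\theta\cdot Gf(0).
\end{equation}
Given $f$, take the supremum of the tangent planes of
$f(x)-f(0)-Gf(0)\cdot x$ at points of $2\B$. These planes are at most $0$ at
the origin, and their slopes along $\theta$ have a positive lower bound. So a
small multiple of the supremum serves as $h$. Below, $\Pi$ is the projection
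onto $\theta^\perp$. Note that if $f$ is quadratic, the Jacobian of $Gf$ is
the Hessian of $f$.

Suppose first that there is no kernel. Lemma \ref{curl} gives
$\xi\perp\theta$ and a function $g(x)=\cos(\xi\cdot x+\phi)$ with
$\theta\cdot Gg(0)\ne0$. For all sufficiently small $a>0$, the function
$f_0=\frac12|\Pi x|^2+ag$ is convex and has $\theta\cdot Gf_0(0)\ne0$. Choose
the sign of $\theta$ to make this number negative. Since
$\partial_\theta f_0=0$, the function
$f=f_0+\frac\lambda2(\theta\cdot x)^2$ satisfies (\ref{gap}) for small
$\lambda>0$. The Jacobian of $Gf$ at $0$ is
$\Pi+\lambda\theta\theta^T+av\xi^T$ for a fixed vector $v$. It maps $\theta$
to $\lambda\theta$ and acts as $I+O(a)$ modulo $\theta$, so its eigenvalues
have positive real part.

Now suppose there is a kernel, and ray-positivity fails for $\theta$. Choose
a smooth, compactly supported $k\ge0$ with
$\int k(x)\int_0^\infty\rho(x+s\theta)\,ds\,dx<0$. For small $\lambda>0$ let
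$$f_0(x)=\int_0^\infty s\,k(x-s\theta)\,ds+e^{\lambda\theta\cdot x}.$$
Then $\partial_\theta f_0=\int_0^\infty k(x-s\theta)\,ds+\lambda
e^{\lambda\theta\cdot x}>0$ and $\partial_\theta^2f_0>0$. By (\ref{kernel}),
$\varphi(s)=\theta\cdot Gf_0(s\theta)$ is negative at $0$ and tends to
$+\infty$ as $s\to\infty$. Hence $\varphi(s_0)<0<\varphi'(s_0)$ for some
$s_0$. Translate $f_0$ so that $s_0=0$, and put
$f=f_0+\frac M2|\Pi x|^2$. By (\ref{kernel}) the added term changes neither
side of (\ref{gap}), so (\ref{gap}) holds. The Hessians of $f_0$ on $2\B$ and
the Jacobian of $Gf_0$ at $0$ are symmetric, and their $\theta\theta$ entries
have a positive lower bound. For large $M$, adding $M\Pi$ makes all of them
positive definite.
\end{proof}

\section{Gradient descent with a general estimate}

We start with Zinkevich's argument, keeping the gain from projection.

\begin{observation}\label{zink}
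If (\ref{round}) holds with $\mu\ge0$, then for $z\in K$,
$$\sum_{t=1}^n\E[G_\delta c_t(y_t)\cdot(y_t-z)]\le\frac1{2\eta}
+\frac92\sigma^2\tau n-\frac\mu\eta\sum_{t=1}^n\E[\pi_t|y_{t+1}-z|^p].$$
If $\alpha\le1/2$ and $\tau\le1$, then also $\sum_{t=1}^n\E\pi_t\le Cn\eta$.
\end{observation}
\begin{proof}
When $\pi_t>0$ we have $y_t'=y_{t+1}+\pi_tN_t$ for an outer unit normal
$N_t$. Therefore
$$\E_t\bigl[|y_{t+1}-z|^2+2\pi_tN_t\cdot(y_{t+1}-z)\bigr]\le\E_t|y_t'-z|^2
\le|y_t-z|^2-2\eta G_\delta c_t(y_t)\cdot(y_t-z)+9\nu^2\sigma^2.$$
Sum over $t$. For the second claim take $z=y_1=0$ and use
$N_t\cdot y_{t+1}\ge r/2$.
\end{proof}

The next lemma shows that the usual error terms are all unavoidable.

\begin{lemma}\label{three}
Let $\Lambda\ge1$ bound $|G_\delta f|$ for all convex $1$-Lipschitz $f$.
There are $A$, depending only on $r$, and $\eps_0>0$, depending on $r$ and
the estimate, with the following property. If $n\ge2$, $\eps\le\eps_0$, and a
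tuning has regret at most $\eps n$ on every constant sequence of positive
costs, then
$$\delta\le\alpha\le A\eps,\qquad\sigma^2\tau\le A\Lambda\eps,\qquad
\frac1{n\eta}\le A\Lambda\eps.$$
\end{lemma}
\begin{proof}
Choose a unit vector $e$ with $e\cdot\E u\ge0$. The cost $2+e\cdot x$ gives
$\eps\ge\alpha r$. In particular we may assume $\alpha\le1/2$. The ratio of
the other two quantities is $n\nu^2\sigma^2$. So it suffices to bound
$1/(n\eta)$ when this ratio is at most $r^2/72$, and to bound $\sigma^2\tau$
otherwise.

In the first case use the cost $2+a\,e\cdot x$, where
$a=\min\{1,r^2/(16n\eta)\}$. Then
$\E|y_t|^2\le2n\eta a+9n\nu^2\sigma^2\le r^2/4$, so $\eps\ge ar/2$. For
$\eps_0<r/2$ this gives $1/(n\eta)\le32\eps/r^3$.

In the second case use the cost $2+|x|$. The regret bound gives
$m:=\frac1n\sum_t\E|y_t|\le\eps+\delta\le2\eps/r$. Whenever $|w_t|\ge1$,
which has positive probability, we have $|y_t|+|y_{t+1}|\ge\min\{\nu,r/2\}$.
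So for small $\eps_0$, $\nu$ is small enough that all steps have length at
most $r/7$.

Let $\Psi(y)=(r^2/4-|y|^2)_+^2$. Projection onto $K$ does not change $\Psi$,
and $|\del\Psi(y)|\le|y|$. The second derivative of $\Psi$ along any line is
almost everywhere at most $12|y|^2-r^2$. Along the step from $y_t$, this is
at most $24|y_t|-r^2/2$. Since
$\nu^2\sigma^2\le\E_t|\Delta_t|^2\le9\nu^2\sigma^2$,
$$\E_t\Psi(y_{t+1})-\Psi(y_t)\le(\eta\Lambda+108\nu^2\sigma^2)|y_t|
-r^2\nu^2\sigma^2/4.$$
Choose $N\in(n/2,n]$ with $\E|y_N|\le2m$, so that
$\E\Psi(y_N)-\Psi(0)\ge-2m$. Sum over $t<N$, use $N-1\ge n/3$, and divide by
$n\nu^2\sigma^2$. The result is
$$\frac{r^2}{12}\le m\Bigl(\frac\Lambda{\sigma^2\tau}+108+\frac{144}{r^2}
\Bigr).$$
For small $\eps_0$ this gives $\sigma^2\tau\le24\Lambda m/r^2$.
\end{proof}

We can always take $\Lambda=\sigma$. So a tuning with sufficiently small
$\eps$ has
\begin{equation}\label{small}
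\alpha,\ \delta,\ \tau,\ \frac1{n\eta}\ \le\ C\eps.
\end{equation}

\subsection{Costs of either sign}

\begin{theorem}\label{dich}
Every estimate has $R_n^+=\Omega(n^{3/4})$. If the estimate has a
ray-positive kernel, then for large $n$,
$$A^{-1}\sqrt\sigma\,n^{3/4}\le R_n^+\le R_n\le7\sqrt{\sigma/r}\,n^{3/4}.$$
Otherwise $R_n=\Theta(n)$, and an adaptive adversary that sees $y_t$ can
force regret $\Omega(n)$ with positive costs under every tuning.
\end{theorem}

Since $\sigma\ge d$, the spherical estimate minimizes $R_n$ for large $n$ up
to a factor depending only on $r$. When $w$ is a function of $u$, the
adversary can compute $y_t$ from the earlier plays.

\begin{proof}
Lemma \ref{three} gives either $\eps>\eps_0$ or
$$\frac{\sigma^2}n=\frac1{n\eta}\cdot\sigma^2\tau\cdot\delta^2
\le A^4\Lambda^2\eps^4.$$
This proves both bounds of order $n^{3/4}$ from below, since a ray-positive
kernel allows $\Lambda=1$.

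For the upper bound, let $x_\star$ be the best fixed point and
$z=(1-\alpha)x_\star$. By Lemma \ref{good} and Observation \ref{zink}, the
regret is at most $(3\delta+\alpha)n+1/(2\eta)+\frac92\sigma^2\tau n$. Take
$\nu=1/(3\sigma\sqrt n)$, $\delta=\sqrt{r\sigma}\,n^{-1/4}$ and
$\alpha=\delta/r$.

Now suppose there is no ray-positive kernel, and some tuning has regret at
most $\eps n$ for a sufficiently small constant $\eps$. Then (\ref{small})
holds, and $\nu\le\delta$. Take $h,\theta,\kappa$ from Lemma \ref{trap}. We
use one cost to hold the iterates near $0$ and another to bring them back.

The first cost is $\delta h(x/\delta)$. Put $Y_t=y_t/\delta$. While
$|Y_t|\le1$ there is no projection, and
$Y_{t+1}=Y_t-\nu h(Y_t+u_t)w_t$. Let $J$ be the Jacobian of $Gh$ at $0$. By
Lyapunov's theorem there is a positive definite $Q$ with $QJ+J^TQ=I$. Put
$V(Y)=Y^TQY$. For some constant $v_0>0$, the set $\{V\le v_0\}$ lies in
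$\frac12\B$ and satisfies $\del V\cdot Gh\ge V/C$. On this set, Taylor's
theorem gives, for $V_t=V(Y_t)$,
$$\E_tV_{t+1}^5\le V_t^5-\nu V_t^5/C+C\nu^2(V_t+\nu^2)^4\le V_t^5+C\nu^6.$$
For the last inequality, consider separately whether $V_t$ exceeds a large
multiple of $\nu$. By optional stopping, starting from $Y$, the probability
of being outside $\{V\le v_0\}$ at some time within $\lceil\nu^{-5}\rceil$
rounds is at most $V(Y)/v_0+C\nu$.

The second cost is $g(x)=\frac14|x-\delta\bar w|^2$, where
$\bar w=\frac12\E[|u|^2w]$. It takes values in $[0,1]$ on $S$, and
$G_\delta g(y)=y/2$. Also $g(x_t)^2\le C(|y_t|^2+\delta^4)$. Thus under $g$,
$$\E_t|y_{t+1}|^2\le(1-\eta)|y_t|^2+C\eta\tau(|y_t|^2+\delta^4)
\le(1-\eta/2)|y_t|^2+C\eta\delta^4.$$
Since $\eta\ge\nu^2$, after $\lceil\nu^{-4}\rceil$ such rounds we have
$\E|y|^2\le e^{-1/(2\nu^2)}+C\delta^4\le C\delta^4$. Hence
$\E V(Y)\le C\delta^2$.

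Alternate $\lceil\nu^{-5}\rceil$ rounds of the first cost with
$\lceil\nu^{-4}\rceil$ rounds of the second, starting with the first. At most
$2\nu n$ rounds use the second cost. In each other round the algorithm pays
at least $-\E|x_t|\ge-C\delta$ in expectation, and the point $-r\theta$ pays
at most $-\kappa r$. So $\eps\ge\kappa r-C\eps$, a contradiction.

The adaptive adversary uses the positive costs
$$c_t(x)=2+\tfrac14\delta h\bigl((x-y_t)/\delta\bigr)+\tfrac12g(x).$$
Again (\ref{small}) holds. Here $G_\delta c_t(y_t)=y_t/4$, so Observation
\ref{zink}, whose proof allows adaptive costs, gives
$\sum_t\E|y_t|^2\le C\eps n$. We have $c_t(x_t)\ge2-\delta$ and
$c_t(-\kappa r\theta)\le2-\kappa^2r/8+|y_t|/4+C\delta$. Thus
$\eps\ge\kappa^2r/8-C\sqrt\eps$, again a contradiction.
\end{proof}

\subsection{Positive costs}

In this subsection the costs are positive and fixed in advance. We assume
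\begin{equation}\label{regime}
\alpha=\delta/r\le1/2,\qquad\tau^2\le\delta\le\tau\le1,\qquad n\eta\ge1.
\end{equation}
Put $\ell=\lceil\delta^{-2}\rceil$ and $L=1+\ln\ell$. Then
$\tau^2\le\ell\nu^2\le2\tau^2$ and $\ell\le2n\tau$.

Let $\gamma_v$ be the density of $N(0,v\Sigma)$ and let
$\Gamma_vf=f*\gamma_v$, so that
$\partial_v\Gamma_vf=\frac12\tr(\Sigma\del^2\Gamma_vf)$. The formula for the
Gaussian density gives
\begin{equation}\label{gauss}
|\del^k\gamma_v(y+x)|\le Cv^{-k/2}\gamma_V(y)\qquad
(k\le4,\quad|x|\le\sqrt v,\quad2v\le V\le100v).
\end{equation}
For convex $1$-Lipschitz $f$, we measure curvature at scale $\sqrt v$ by
$$\psi_vf=\tr(\Sigma\del^2\Gamma_vf),\qquad0\le\psi_vf\le C/\sqrt v.$$
The bias of an estimate is controlled by this curvature.

\begin{observation}\label{bias}
Let $f$ be convex and $1$-Lipschitz, and put
$b=G_\delta f-\del\Gamma_{\delta^2}f$. Then $b$ is $C/\delta$-Lipschitz and
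$|b|\le C\delta\,\psi_{2\delta^2}f\le C$. If the estimate is balanced, then
for $0<v_0\le v\le9v_0$ and $V=36(v_0+\delta^2)$,
$$|\Gamma_vb|\le C\min\{1,\delta^2/v\},\qquad
|\del\Gamma_vb|\le C(\delta^2/v_0)\,\psi_Vf.$$
\end{observation}
\begin{proof}
Both terms of $b$ are $C/\delta$-Lipschitz. Fix $y$. Subtracting an affine
function changes neither $b$ nor $\psi_vf$, so to bound $b(y)$ we may assume
$f\ge0=f(y)$. Jensen's inequality gives $f\le\Gamma_{\delta^2}f$. Then
(\ref{gauss}) bounds both terms of $b(y)$ by
$C\Gamma_{2\delta^2}f(y)/\delta$. The function
$s\mapsto\Gamma_{2\delta^2s^2}f(y)$ is convex and vanishes at $0$. So its
value at $1$ is at most its derivative there, which is
$2\delta^2\psi_{2\delta^2}f(y)$. This proves the bound on $b$.

If $v\le\delta^2$, this bound and (\ref{gauss}) give
$$|\del\Gamma_vb|\le Cv^{-1/2}\Gamma_{2v}|b|\le
C(\delta/\sqrt v)\,\psi_{2\delta^2+2v}f\le C(\delta^2/v)\,\psi_Vf.$$
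If $v\ge\delta^2$, compare both terms of $\Gamma_vb$ with $\del\Gamma_vf$.
Use Taylor's theorem and balance for the first term, and the heat equation
for the second. For $k=0,1$ we get
$$|\del^k\Gamma_vb(y)|\le C\delta^2\sup\bigl\{|\del^{k+3}\Gamma_{v'}f(y+x)|:
|x|\le\delta,\ v\le v'\le2v\bigr\}.$$
For $k=0$ the supremum is at most $C/v$. For $k=1$, put two derivatives on
$f$ and two on $\gamma_{v'}$. The Hessian of $f$ is a positive semidefinite
matrix measure, so its entries are dominated by $C\tr(\Sigma\del^2f)$. By
(\ref{gauss}) the supremum is at most $C\psi_Vf(y)/v$.
\end{proof}

The next lemma compares the last $\ell$ steps of the algorithm with Gaussian
smoothing. It does not require $w$ to have a density.

\begin{lemma}\label{lind}
Let $\omega\ge\delta$. Let $b:\reals^d\to[-1,1]$ be a fixed
$1/\omega$-Lipschitz function with $|\Gamma_vb|\le\omega/\sqrt v$ for all
$v>0$. Let $g$ be a fixed affine function with $|g(0)|,|\del g|\le1$. Then
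$$D_j(y):=\sup_{\nu^2j\le v\le9\nu^2j}|\del\Gamma_vb(y)|\le
\frac{C\omega}{\nu^2j},$$
and for $t>\ell$,
\begin{align*}
\bigl|\E[b(y_t)g(y_t)]\bigr|\le{}&C\bigl(\tau L+\omega+
\|\Gamma_{\tau^2}b\|_\infty\bigr)+C\eta\sum_{j=1}^\ell\E D_j(y_{t-j})\\
&+C\sum_{j=1}^\ell\frac\omega{\nu^2j}
\E\bigl[\pi_{t-j}(|g(y_{t-j+1})|+\tau)\bigr].
\end{align*}
\end{lemma}
\begin{proof}
The hypotheses and $\Gamma_v=\Gamma_{v/2}\Gamma_{v/2}$ give
$$|\del\Gamma_vb|\le C\omega/v,\qquad
|\del^k\Gamma_vb|\le C\min\{v^{-k/2},\ \omega^{-1}v^{-(k-1)/2}\}
\quad(1\le k\le4).$$
This bounds $D_j$. Put $\phi_v=g\,\Gamma_vb$. For $v\le C$ and $|y|\le C$,
\begin{equation}\label{derivs}
\begin{gathered}
|\del^2\phi_v|\le\frac Cv,\qquad|\del^3\phi_v|\le\frac C{\omega v},\qquad
|\partial_v^2\phi_v|\le\frac C{\omega v^{3/2}},\\
\bigl|\partial_v\phi_v-\tfrac12\tr(\Sigma\del^2\phi_v)\bigr|\le C/\sqrt v.
\end{gathered}
\end{equation}

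Let $\bar y=y_{t-\ell}$. Projection does not increase the distance to
$\bar y$, so for $t-\ell\le s<t$,
$$\E_s|y_{s+1}-\bar y|^2\le(1+1/\ell)|y_s-\bar y|^2+C(\ell\eta^2+\nu^2).$$
Hence $\E|y_s-\bar y|\le C\tau$ throughout this window. Define
$$a_s=c_s(\bar y)\in[1,3],\qquad
v_s=\nu^2\Bigl(1+\sum_{i=s}^{t-1}a_i^2\Bigr).$$
The costs are fixed in advance, so all these numbers are determined by
$\bar y$. Fix $s=t-j$ and write $v=v_{s+1}$. Then $\nu^2j\le v\le9\nu^2j$,
and in particular $\nu\le\sqrt v\le C\tau$.

We expand $\E_s\phi_v(y_s+\Delta_s)$ about $y_s$. The first-order term has
size at most $C\eta(D_j(y_s)+\omega/\sqrt v)$. For the second-order term,
$$\E_s[\Delta_s\Delta_s^T]=\nu^2a_s^2\Sigma+
O\bigl(\nu^2(\delta+|y_s-\bar y|)\bigr).$$
The third-order remainder is $O(\nu^3/(\omega v))$. Since
$v_s=v+\nu^2a_s^2$, the last two bounds in (\ref{derivs}) give
$$\phi_v(y_s)+\tfrac12\nu^2a_s^2\tr(\Sigma\del^2\phi_v(y_s))
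=\phi_{v_s}(y_s)+O\Bigl(\frac{\nu^2}{\sqrt v}+
\frac{\nu^4}{\omega v^{3/2}}\Bigr).$$
Using $\nu/\omega\le\tau$ and $\delta\le\tau$, we obtain
$$\bigl|\E_s\phi_{v_{s+1}}(y_s')-\phi_{v_s}(y_s)\bigr|\le
C\Bigl(\eta D_j(y_s)+\frac{\delta\omega}{\sqrt j}+
\frac{\tau+|y_s-\bar y|}j\Bigr).$$
For the projection, $|\del\phi_v|\le C(\omega/v)(|g|+\sqrt v)$ gives
$$|\phi_v(y_{s+1})-\phi_v(y_s')|\le
\frac{C\omega}{\nu^2j}\,\pi_s\bigl(|g(y_{s+1})|+\tau\bigr).$$
Take expectations and sum over $j$, using $\sum_{j\le\ell}1/j\le L$ and
$\sum_{j\le\ell}\delta/\sqrt j\le C$. At the start of the window,
$v_{t-\ell}\ge\tau^2$, so
$|\phi_{v_{t-\ell}}(\bar y)|\le2\|\Gamma_{\tau^2}b\|_\infty$. At its end,
$v_t=\nu^2$ and $|\Gamma_{\nu^2}b-b|\le C\nu/\omega\le C\tau$.
\end{proof}

It follows that the iterates rarely land on a kink chosen in advance.

\begin{observation}\label{anti}
For any fixed convex $1$-Lipschitz $f_1,\dots,f_n$ and any
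$V\ge\delta^2$,
$$\sum_{t=1}^n\E[\psi_Vf_t(y_t)]\le CnL/\tau.$$
\end{observation}
\begin{proof}
Apply Lemma \ref{lind} with $\omega=\sqrt V$, $b=\omega\psi_Vf_t/C$ and
$g=1$. Its hypotheses hold because $\Gamma_v\psi_Vf_t\le C/\sqrt{V+v}$ and
$|\del\psi_Vf_t|\le C/V$. The first $\ell$ rounds contribute at most
$\ell\le2n\tau$. Summing over $t$ gives
$$\omega\sum_t\E[\psi_Vf_t(y_t)]\le Cn\Bigl(\tau L+\frac\omega\tau\Bigr)
+\frac{C\omega L}{\nu^2}\Bigl(n\eta+\sum_t\E\pi_t\Bigr).$$
Now use $\tau^2\le\omega$, $\nu^2=\eta\tau$ and Observation \ref{zink}.
\end{proof}

We can now choose the parameters.

\begin{theorem}\label{upper}
For every estimate and every $S$, $R_n^+=O(n^{5/6}\log n)$. If the estimate
is balanced and $S$ is $p$-round, then
$$R_n^+=O\bigl(n^{(5p-2)/(6p-2)}\log^2n\bigr).$$
\end{theorem}
\begin{proof}
Let $z=(1-\alpha)x_\star$ and $b_t=G_\delta c_t-\del\Gamma_{\delta^2}c_t$.
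The function $\Gamma_{\delta^2}c_t$ is convex and within $C\delta$ of $c_t$.
So under (\ref{regime}), Observation \ref{zink} bounds the regret by
\begin{equation}\label{decomp}
\frac C\eta+Cn\tau-\frac\mu\eta\sum_t\E[\pi_t|y_{t+1}-z|^p]
+\sum_t\bigl|\E[b_t(y_t)\cdot(y_t-z)]\bigr|.
\end{equation}
By Observations \ref{bias} and \ref{anti}, the last sum is at most
$CnL\delta/\tau$. Taking $\mu=0$, $\tau=n^{-1/6}$ and $\delta=\tau^2$ proves
the first claim.

For the second claim, apply Lemma \ref{lind} to each coordinate
$b_t^{(i)}/C$, with $\omega=\delta$ and $g(y)=y^{(i)}-z^{(i)}$. Observation
\ref{bias} verifies the hypotheses. It also gives
$$\|\Gamma_{\tau^2}b_t\|_\infty\le C(\delta/\tau)^2,\qquad
D_j\le\frac{C\delta^2}{\nu^2j}\,\psi_{V_j}c_t,\qquad
V_j=36(\nu^2j+\delta^2).$$
For each $j$, apply Observation \ref{anti} to the shifted sequence
$f_s=c_{s+j}$, padded with zero functions. This gives
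$\sum_{t>\ell}\E[\psi_{V_j}c_t(y_{t-j})]\le CnL/\tau$. So the terms involving
$D_j$ contribute at most $CnL^2(\delta/\tau)^2$ in total. The last sum in
(\ref{decomp}) is therefore at most
$$Cn\tau L+CnL^2\Bigl(\frac\delta\tau\Bigr)^2+
\frac{CL\delta}{\tau\eta}\sum_t\E\bigl[\pi_t(|y_{t+1}-z|+\tau)\bigr].$$
We absorb the final term using the negative term of (\ref{decomp}). By
Young's inequality,
$$C(L\delta/\tau)s-\mu s^p\le C'(L\delta/\tau)^q\qquad(s\ge0).$$
Since $\sum_t\E\pi_t\le Cn\eta$, $q\le2$ and $\delta\le\tau$, the regret is
at most
$$C/\eta+CnL^2\bigl(\tau+(\delta/\tau)^q\bigr).$$
Take $\tau=n^{-p/(6p-2)}$ and $\delta=\tau^{2-1/p}$. Then
$(\delta/\tau)^q=1/(n\eta)=\tau$, and (\ref{regime}) holds for large $n$.
\end{proof}

\subsection{The shape of the set}

We now show that the exponent in Theorem \ref{upper} is exact. The example
is a single positive cost, repeated in every round and observed without
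noise.

\begin{theorem}\label{lower}
Suppose the estimate has no kernel. Let $2\le p<\infty$ and $r=d^{1/p-1/2}$.
For almost every rotation $S$ of $\{x:\|x\|_p\le r\}$,
$$R_n^+=\Omega\bigl(n^{(5p-2)/(6p-2)}\bigr).$$
\end{theorem}
\begin{proof}
Lemma \ref{curl} gives $\xi\in\reals$ and orthonormal $e_1,e_2$ with
$\E[e^{i\xi\,e_1\cdot u}\,e_2\cdot w]\ne0$. This expression is a
real-analytic function of the rotation defining the frame, so it is nonzero
for almost every rotation. Fix such a frame and use it for coordinates. Then
$K=\{\|y\|_p\le a\}$, where $a=(1-\alpha)r$.

Suppose a tuning has regret at most $\eps n$ on all constant sequences of
positive costs. We may assume that $\eps$ is below any fixed constant, so
(\ref{small}) holds, $a\ge r/2$ and $\tau\le1$. We will show that
\begin{equation}\label{goal}
\min\{1,\delta/\tau\}\le C\eps^{1/q}.
\end{equation}
For small $\eps$ this gives $\delta\le C\eps^{2-1/p}$. Then
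$1/n=\tau\delta^2/(n\eta)\le C\eps^{6-2/p}$, which proves the theorem.

\medskip\noindent{\em A one-dimensional profile.}
Let $k:\reals\to[0,\infty)$ vanish for large arguments, with $k''$ a smooth,
compactly supported probability density. Then $k$ is convex and
$-1\le k'\le0$. Put
$$b(s)=\E[k(s+u^{(1)})w^{(2)}].$$
This smooth function has compact support, since
$\E w^{(2)}=\E[u^{(1)}w^{(2)}]=0$. By the choice of frame, the signed measure
$\E[w^{(2)}1_{u^{(1)}\in\cdot}]$ is nonzero. So we can fix $k$ with
$b\not\equiv0$. Define
$$c_0=2-\frac a4,\qquad\lambda=\frac\delta{2c_0^2\Sigma_{11}\tau},\qquad
B(s)=\int_0^\infty b(s+s')\lambda e^{-\lambda s'}ds',\qquad B_0=\max|B|.$$
We have $b=B-B'/\lambda$. Integration by parts gives
$\int b^2=\int B(b+b'/\lambda)\le CB_0(1+1/\lambda)$, and so
\begin{equation}\label{B0}
\min\{1,\delta/\tau\}\le CB_0.
\end{equation}
To the right of the support of $b$ the function $B$ vanishes, and to the left
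it decays exponentially. So $|B|$ attains its maximum in the convex hull of
that support. After translating $k$ by at most $C$, and reversing $e_2$ if
necessary, we may assume $B(0)=B_0$. Then $B'(0)=0$.

Let $\Phi(s)=\int_0^s(B_0-B)$ for $s\ge0$, and $\Phi(s)=0$ for $s\le0$. This
function is twice continuously differentiable, and for $s\ge0$,
\begin{equation}\label{poisson}
\Phi''=\lambda(b-B),\qquad\Phi''/\lambda-\Phi'=b-B_0.
\end{equation}
We have $|\Phi'|\le2B_0\le C$ and $|\Phi''|\le C\lambda$. Also $\Phi''$ is
$C\lambda$-Lipschitz, because $|B'|\le\|b'\|_\infty$.

\medskip\noindent{\em The cost.}
Measure height above the lowest point of $K$, and depth inside $K$, by
$$H(y)=y^{(1)}+a,\qquad X(y)=\frac{a^p-\|y\|_p^p}{pa^{p-1}}.$$
The function $X$ is concave, and its first two derivatives are at most $C$ on
bounded sets. On $\partial K$ we have $X=0$ and $|\del X|\ge1/C$. On $K$ we
have $|y^{(j)}|^p\le CH$ for $j\ge2$, and therefore
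\begin{equation}\label{geom}
0\le X\le H,\qquad|\del X-e_1|\le CH^{1/q}.
\end{equation}
For a small constant $\beta\in(0,1)$, take
$$c(x)=2+\tfrac14x^{(1)}+\beta\delta\,k\bigl(X(x)/\delta\bigr).$$
This is convex, because $k$ is convex and nonincreasing. For small $\beta$ it
is a positive cost on $S$. Until we fix $\beta$, no constant depends on it.

We have $c(x_t)=c_0+H(y_t)/4+O(\delta)$ and $c(-ae_1)=c_0+O(\delta)$. So the
regret bound gives
\begin{equation}\label{height}
\sum_t\E H(y_t)\le Cn\eps.
\end{equation}
Put $\zeta_t=H(y_t)^{1/q}+\delta+\tau$. By Jensen's inequality,
$\sum_t\E\zeta_t\le Cn\eps^{1/q}$.

\medskip\noindent{\em The drift along the boundary.}
Write $s_t=X(y_t)/\delta\ge0$. By (\ref{geom}),
$X(x_t)/\delta=s_t+u_t^{(1)}+O(\zeta_t)$. Hence
$G_\delta c(y_t)=\frac14e_1+O(\beta)$ and
$$\E_t\Delta_t^{(2)}=-\eta\beta\,b(s_t)+O(\eta\zeta_t).$$
The change in depth is
$\chi_t:=X(y_t')-X(y_t)=\del X(y_t)\cdot\Delta_t+O(\nu^2)$. It satisfies
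$$|\chi_t|\le C\nu,\qquad
\E_t\chi_t=-\eta\bigl(\tfrac14+O(\beta+\zeta_t)\bigr),\qquad
\E_t\chi_t^2=\nu^2\bigl(c_0^2\Sigma_{11}+O(\zeta_t)\bigr).$$
Our choice of $\lambda$ makes
$\nu^2c_0^2\Sigma_{11}/(2\delta)=\eta/(4\lambda)$ and
$\lambda\nu^3/\delta^2\le C\eta\tau$. So Taylor's theorem and (\ref{poisson})
give
$$\delta\,\E_t\bigl[\Phi(s_t+\chi_t/\delta)-\Phi(s_t)\bigr]
=\frac\eta4\bigl(b(s_t)-B_0\bigr)+O(\eta\beta B_0+\eta\zeta_t).$$
Consider the corrected coordinate
$Z(y)=y^{(2)}+4\beta\delta\,\Phi(X(y)/\delta)$, which is at most $C$ in
absolute value on $K$. In its drift the terms in $b(s_t)$ cancel:
\begin{equation}\label{drift}
\E_tZ(y_t')-Z(y_t)\le-\eta\beta B_0(1-C\beta)+C\eta\zeta_t.
\end{equation}
Fix $\beta$ small enough that $C\beta\le1/2$ here.

\medskip\noindent{\em The projections.}
If $\pi_t>0$, then $\Phi(X/\delta)$ vanishes at both $y_t'$ and $y_{t+1}$,
and the projection moves along $\del X(y_{t+1})$. So (\ref{geom}) gives
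\begin{equation}\label{push}
|Z(y_{t+1})-Z(y_t')|\le C\pi_tH(y_{t+1})^{1/q}.
\end{equation}
To bound the sum of these terms we use the potential $W=XH$, which vanishes
on $\partial K$. If $\pi_t>0$, concavity gives $-C\nu\le X(y_t')\le-\pi_t/C$.
Hence in every round
$$W(y_{t+1})-W(y_t')\ge\pi_tH(y_{t+1})/C-C\nu^2.$$
On $K$ we have $|\del W|\le CH$, so
$\E_tW(y_t')-W(y_t)\ge-C\eta H(y_t)-C\nu^2$. Sum these two inequalities over
$t$. By (\ref{height}) and (\ref{small}),
$$\sum_t\E[\pi_tH(y_{t+1})]\le C+Cn\eta(\eps+\tau)\le Cn\eta\eps.$$
H\"older's inequality and $\sum_t\E\pi_t\le Cn\eta$ now give
$\sum_t\E[\pi_tH(y_{t+1})^{1/q}]\le Cn\eta\eps^{1/q}$.

Finally, sum (\ref{drift}) and (\ref{push}) over all rounds. Since $Z$ is
bounded,
$$\tfrac12n\eta\beta B_0\le C+Cn\eta\eps^{1/q}.$$
By (\ref{small}) this gives $B_0\le C\eps^{1/q}$. Together with (\ref{B0}),
this proves (\ref{goal}).
\end{proof}

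\begin{corollary}
Let $d\ge2$ and $2\le p<\infty$. For Spall's estimate, and for every balanced
estimate without a kernel,
$$R_n^+=\tilde\Theta\bigl(n^{(5p-2)/(6p-2)}\bigr)$$
on almost every rotation of the $\ell_p$ ball of Theorem \ref{lower}. On the
Euclidean ball, $R_n^+=\tilde\Theta(n^{4/5})$. For an estimate without a
kernel, no exponent below $5/6$ is valid on all feasible sets.
\end{corollary}
\begin{proof}
Combine Theorems \ref{upper} and \ref{lower}. Take $p=2$ for the second
claim, and let $p\to\infty$ for the third.
\end{proof}

\subsection{Conclusions}

The rate $n^{3/4}$ of \cite{FKM} cannot be improved by changing the estimate
or the tuning. For costs of either sign, an identity like their smoothing
lemma is necessary for any sublinear regret. For positive costs it can be
dispensed with, but the regret then depends on the curvature of the feasible
set and on the adversary being oblivious.

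One case is not settled. If an estimate has a kernel that is not
ray-positive, we know that $R_n=\Theta(n)$, but we only place $R_n^+$ between
$n^{3/4}$ and the bounds of Theorem \ref{upper}. We also do not know whether
the logarithms in that theorem are needed. Finally, as in \cite{FKM}, our
parameters stay fixed during a run. It would be interesting to extend the
lower bounds to step sizes and radii that vary with time.

\end{document}
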